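# Random Polynomial Model for the Notch Depth and SINR of the Unit Circle MVDR Beamformer

Claude

*Autonomous unpublished manuscript*

## Abstract

Unit circle rectification moves the zeros of a sample MVDR beamformer radially onto the unit circle. This paper proves limit laws for the resulting notch depth and SINR. The setting is a uniform linear array with $N\to\infty$ sensors, white noise, a fixed number of strong and resolved interferers, and $L$ Gaussian snapshots with $N^\varepsilon\le L\le N^2$.

With fixed diagonal loading, the rectified beamformer is asymptotically lossless in SINR. For an interferer at a fixed bearing and $L\le N$, its typical notch deepens by 20 dB per decade of snapshots, against 10 dB before rectification. The gain in dB is asymptotically Gaussian.

Without loading there is a sharp transition at $L-N=N^{1/\sqrt2+o(1)}$. The normalized SINR tends to zero below it and to one above it, and the limit inside the transition window is determined. The exponent comes from a Fredholm determinant for the zeros of a Gaussian power series.

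## 1. Introduction

An adaptive beamformer must learn where to put its notches from a limited number of snapshots. Tuladhar, Buck and Wage [1] modeled the cost of this for the diagonally loaded (DL) minimum variance distortionless response (MVDR) beamformer. In their model the notch deepens by only 10 dB per decade of snapshots over the practical range. The output signal to interference plus noise ratio (SINR) is also limited. By the law of Reed, Mallett and Brennan [2], sample matrix inversion (SMI) needs about $2N$ snapshots to come within 3 dB of the optimum, and needs $L/N\to\infty$ to reach it.

On a uniform linear array, the zeros of the ensemble MVDR polynomial lie on the unit circle [3]. Tuladhar and Buck [4] proposed projecting the sample zeros back onto the circle, and Ryan [5] combined this with loading. The operation has no tuning parameter and needs neither the number of interferers nor their bearings. In simulations it often improves notch depth and white noise gain together.

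Existing theory does not cover this operation. The random matrix analyses in [6, 7] concern the unrectified DL beamformer. The minimax bounds of Cheng, Chen and Song [8] are first order in $1/L$ for a fixed model. Rectification moves all $N-1$ zeros, and when $L$ is comparable to $N$ it is not a small perturbation. No limit theorem for it appears to be known.

This paper supplies such theorems for long arrays with a fixed number of strong, resolved interferers in white noise. Theorem 1 shows that the rectified DL beamformer is asymptotically lossless. It also gives the law of the notch depth gain for interferers far enough from the look direction. Theorem 2 shows that rectified SMI is asymptotically lossless with $N+N^b$ snapshots when $b>1/\sqrt2$, and that no smaller exponent suffices.

Sec. 2 defines the beamformer. Sec. 3 states and proves the results. Sec. 4 discusses their scope, and Sec. 5 concludes.

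## 2. The Unit Circle MVDR Beamformer

Let $n=N-1$ and $\mathbf v(\theta)=(1,e^{\mathrm i\theta},\dots,e^{\mathrm in\theta})^T$, where $\theta\in(-\pi,\pi]$ is the phase step between sensors. The look direction is $\theta_0=0$. Write $\mathbf v_i=\mathbf v(\theta_i)$ and $\zeta_i=e^{\mathrm i\theta_i}$.

The columns of the $N\times L$ data matrix $\mathbf X$ are independent $\mathcal{CN}(0,\boldsymbol\Sigma)$, with $\boldsymbol\Sigma=\mathbf I+\sum_{i=1}^D\sigma_i^2\mathbf v_i\mathbf v_i^H$. The MVDR weights are
$$\mathbf w=\frac{\mathbf S_\delta^{-1}\mathbf v_0}{\mathbf v_0^H\mathbf S_\delta^{-1}\mathbf v_0},\qquad \mathbf S_\delta=\frac1L\mathbf X\mathbf X^H+\delta\mathbf I. \tag{1}$$
DL has $\delta>0$, and SMI has $\delta=0$ and $L\ge N$. Using $\boldsymbol\Sigma$ in place of $\mathbf S_\delta$ gives $\mathbf w_{\rm opt}$.

Let $P(z)=\sum_{j=0}^np_jz^j$ be a nonzero multiple of the array polynomial $\sum\bar w_jz^j$, with zeros $z_j$. Put
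$$Q(z)=\prod_j\big(z-z_j/|z_j|\big).$$
The unit circle (UC) beamformer has array polynomial $Q(z)/Q(1)$.

### 2.1 Notch Depth and SINR

The notch depth is $\mathrm{ND}_i=|\mathbf w^H\mathbf v_i|^2$. The normalized SINR is $\rho=\mathbf w_{\rm opt}^H\boldsymbol\Sigma\mathbf w_{\rm opt}/\mathbf w^H\boldsymbol\Sigma\mathbf w\le1$. A superscript UC marks their values after rectification.

For $z=|z|e^{\mathrm i\varphi}$ define
$$h_\theta(z)=\log\Big(1+\frac{(1-|z|)^2}{|z|\,|e^{\mathrm i\theta}-e^{\mathrm i\varphi}|^2}\Big),\qquad H(\theta)=\sum_jh_\theta(z_j)\ge0.$$
Since $|e^{\mathrm i\theta}-z|^2=(1-|z|)^2+|z||e^{\mathrm i\theta}-e^{\mathrm i\varphi}|^2$,
$$|p_0p_n|\,|Q(e^{\mathrm i\theta})|^2=|P(e^{\mathrm i\theta})|^2e^{-H(\theta)},\qquad \frac{\mathrm{ND}_i}{\mathrm{ND}_i^{\rm UC}}=e^{H(\theta_i)-H(0)}. \tag{2}$$
The positivity of $H$ is Schur's observation, used by Erdős and Turán [9].

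Because $h_\theta(1/\bar z)=h_\theta(z)$, the sum $H$ runs over the zeros inside the unit disc of $P$ and of its reversal $P^*(z)=z^n\overline{P(1/\bar z)}$.

## 3. Model

Throughout, $N\to\infty$ with $D$, $\delta$ and $\varepsilon\in(0,1)$ fixed. The bearings and powers may vary with $N$, subject to
$$\theta_0,\dots,\theta_D\text{ at least }3\pi/N\text{ apart (mod }2\pi),\qquad N^\varepsilon\le L\le N^2,\qquad \sigma_i^2\ge\max(N/L,\,L/N). \tag{3}$$
The spacing admits the first-sidelobe interferer simulated in [1]. For that interferer, the power condition is, up to constants, the operating range $L_2\le L\le L_3$ of [1].

The notation $A\asymp_PB$ means that $A/B$ and $B/A$ are both $O_P(1)$. The abbreviation w.h.p. means with probability tending to one.

**Theorem 1 (DL).** *Assume (3) and $\delta>0$. Then $\rho^{\rm UC}\to1$ in probability, $\mathrm{ND}_i\asymp_P1/(NL\sigma_i^2)$, and $\mathrm{ND}_i^{\rm UC}/\mathrm{ND}_i=O_P(1)$. If also*
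$$G_i:=\frac{\theta_i^2L}{(1+L/N)^2}\ge N^\eta$$
*for some fixed $\eta>0$, then*
$$\frac{\log(\mathrm{ND}_i/\mathrm{ND}_i^{\rm UC})-\log G_i}{\sqrt{2\log G_i}}\Rightarrow\mathcal N(0,1).$$

**Theorem 2 (SMI).** *Assume (3) and $\delta=0$, and let $K:=L-N+2=N^{b+o(1)}$ with $b>0$. Then, in probability,*
$$\frac{\log\rho^{\rm UC}}{\log N}\to\min(0,\,2b-\sqrt2),$$
*and $\rho^{\rm UC}\to1$ if $b>1/\sqrt2$. If*
$$\log K=\frac{\log N}{\sqrt2}+(\tau+o(1))\sqrt{\log N},$$
*then $\rho^{\rm UC}$ converges in law to a $\{0,1\}$ variable. It equals $1$ with probability $\Phi\big(2\tau/\sqrt{2-\sqrt2}\big)$, where $\Phi$ is the standard normal distribution function.*

The proofs use four published results.

**(F1)** [10] Exponentials whose frequencies are at least $\Delta$ apart, sampled at $J$ consecutive integers, have a Gram matrix with eigenvalues within $J\pm2\pi/\Delta$. For $\mathbf v_0,\dots,\mathbf v_D$ the eigenvalues therefore lie in $[N/3,5N/3]$.

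**(F2)** [11] Let $\mathbf Y$ have $L\ge n$ independent $\mathcal{CN}(0,\mathbf C)$ columns in $\mathbb C^n$, and let $\mathbf e\sim\mathcal{CN}(0,\mathbf I_L)$ be independent of it. Then $(\mathbf Y\mathbf Y^H)^{-1}\mathbf Y\mathbf e$ has the law of $\mathbf C^{-1/2}\mathbf g/\sqrt\Gamma$. Here $\mathbf g\sim\mathcal{CN}(0,\mathbf I_n)$ and $\Gamma\sim\mathrm{Gamma}(L-n+1)$ are independent.

**(F3)** [12] Any $o(J)$ coordinates of a uniform point on the sphere of radius $\sqrt J$ in $\mathbb C^J$ are within $o(1)$ in total variation of independent $\mathcal{CN}(0,1)$ variables.

**(F4)** [13] The zeros of the Gaussian series $f(z)=\sum_{j\ge0}g_jz^j$, with independent $\mathcal{CN}(0,1)$ coefficients, form the determinantal process with the Bergman kernel of the unit disc. Their intensity is $d\nu=dA/(\pi(1-|z|^2)^2)$. For bounded $\omega\in L^1(\nu)$,
$$\mathbb E\prod_{f(z)=0}(1-\omega(z))=\det(I-T_\omega),$$
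where $T_\omega$ is multiplication by $\omega$ compressed to the Bergman space. Also $\operatorname{tr}T_\omega=\int\omega\,d\nu$. By interpolation, the Schatten norms satisfy $\|T_\omega\|_p^p\le\int|\omega|^pd\nu$.

For a power series, $\|\cdot\|$ is the $\ell^2$ norm of the coefficients and $\|\cdot\|_\infty$ is the supremum on the unit disc. For $z$ in the disc, $y=1-|z|$ and $Y=y+1/N$. Put $\Lambda=(\log N)^{10}$. A quantity is *negligible* if it is $O(N^{-A})$ for every $A$.

### 3.1 The Sample Polynomial

Let $\mathcal U$ be the space of polynomials of degree at most $n$ that vanish at $\zeta_0,\dots,\zeta_D$. Its dimension is $N'=N-D-1$. Let $M$ be the polynomial of degree at most $n$ and least norm with $M(1)=N$ and $M(\zeta_i)=0$ for $i\ge1$. Then $M\perp\mathcal U$, and $M^*=M$ by uniqueness. By (F1), $N\le\|M\|^2\le3N$.

**Lemma 1.** *Under (3), $P$ can be scaled so that*
$$P=mM+E+U. \tag{4}$$
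*Here $m>0$, $E(1)=0$ and $\|E\|^2=O_P(N^{-\varepsilon})$. Given $(m,E)$, the polynomial $U$ is uniform on the sphere of radius $\sqrt{N'}$ in $\mathcal U$. With $k=Nm^2$,*
$$\begin{aligned}k&\asymp_P(N+L)^2/L,&\mathrm{ND}_i&\asymp_P1/(NL\sigma_i^2)&&(\delta>0),\\ k&\asymp_PK,&\mathrm{ND}_i&\asymp_P1/(NK\sigma_i^2)&&(\delta=0).\end{aligned} \tag{5}$$
*Moreover $\mathbf w_{\rm opt}^H\boldsymbol\Sigma\mathbf w_{\rm opt}=(1+o(1))\|M\|^2/N^2$.*

*Proof.* Let $V=\operatorname{span}(\mathbf v_0,\dots,\mathbf v_D)$, and let $\mathbf w_\perp$ be the component of $\mathbf w$ in $V^\perp$. Unitary maps that fix $V$ pointwise preserve the law of $\mathbf w$. Multiplying the array polynomial by $Nm:=\sqrt{N'}/\|\mathbf w_\perp\|$ therefore gives (4), with $E\perp\mathcal U$ and $k\sim\|\mathbf w_\perp\|^{-2}$. By (F1), $\|E\|^2\le3k\sum_i\mathrm{ND}_i$. The bound on $E$ thus follows from (3) and (5).

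To prove (5), let the columns of $\mathbf B$ be an orthonormal basis of $\mathbf v_0^\perp$, with the first $D$ in $V$. Write
$$\sqrt N\,\mathbf w=\mathbf v_0/\sqrt N-\mathbf B\boldsymbol\beta,$$
and define $\boldsymbol\beta_*$ likewise from $\mathbf w_{\rm opt}$. Comparison with $M/N$ gives $s^2:=N\mathbf w_{\rm opt}^H\boldsymbol\Sigma\mathbf w_{\rm opt}\in[1,3]$, so $\|\boldsymbol\beta_*\|^2\le2$.

Both $\boldsymbol\beta_*$ and $\mathbf t_i=\mathbf B^H\mathbf v_i$ are supported on the first $D$ coordinates. The Gram matrix of the $\mathbf t_i$ is a Schur complement of the one in (F1), so it obeys the same bounds. The equation $\mathbf B^H\boldsymbol\Sigma\mathbf w_{\rm opt}=0$ reads $\sum_i\sigma_i^2\mathbf t_i\sqrt N\mathbf v_i^H\mathbf w_{\rm opt}=\boldsymbol\beta_*$. Hence
$$N|\mathbf v_i^H\mathbf w_{\rm opt}|^2\le\frac6{N\sigma_i^4}\le\frac6{L\sigma_i^2}. \tag{6}$$
Since $\mathbf w_{\rm opt}\in V$, its polynomial is within $O(N^{-3/2})$ of $M/N$. Its output power lies between $\|\mathbf w_{\rm opt}\|^2$ and $\|M\|^2/N^2$, which proves the last assertion.

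Split $\mathbf Y=\mathbf B^H\mathbf X$ into its first $D$ rows $\mathbf A$ and the remaining standard Gaussian rows $\mathbf Z$. The columns of $\mathbf A$ have covariance $\mathbf C=\mathbf I+\sum\sigma_i^2\mathbf t_i\mathbf t_i^H$, which satisfies
$$L\mathbf C\gtrsim(N+L)^2\mathbf I,\qquad\mathbf t_i^H\mathbf C^{-1}\mathbf t_i\asymp\sigma_i^{-2}.$$
The residual $\mathbf e=\sqrt N\mathbf X^H\mathbf w_{\rm opt}\sim\mathcal{CN}(0,s^2\mathbf I)$ is independent of $\mathbf Y$, and
$$\boldsymbol\beta-\boldsymbol\beta_*=(\mathbf Y\mathbf Y^H+L\delta\mathbf I)^{-1}(\mathbf Y\mathbf e-L\delta\boldsymbol\beta_*).$$
For $\delta=0$, (F2) and (6) now give (5).

For $\delta>0$, put $\mathbf R=\mathbf Z^H\mathbf Z+L\delta\mathbf I$, $\mathbf F=\mathbf A\mathbf R^{-1}\mathbf A^H$ and $\mathbf T=(\mathbf I+\mathbf F)^{-1}\mathbf A\mathbf R^{-1}$. In the semidefinite order, w.h.p.,
$$\mathbf R\asymp(N+L)\mathbf I,\qquad\mathbf F\asymp\frac{L\mathbf C}{N+L}\gtrsim(N+L)\mathbf I,\qquad\mathbf T\mathbf T^H\asymp(L\mathbf C)^{-1}.$$
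The two blocks of $\boldsymbol\beta-\boldsymbol\beta_*$ are
$$\mathbf T\mathbf e-(\mathbf I+\mathbf F)^{-1}\boldsymbol\beta_*\qquad\text{and}\qquad\mathbf Z(\mathbf A^H\mathbf A+\mathbf R)^{-1}\mathbf e+\mathbf Z\mathbf T^H\boldsymbol\beta_*.$$
Given $\mathbf Y$, the response $\sqrt N\mathbf v_i^H\mathbf w$ is therefore Gaussian with variance $\asymp1/(L\sigma_i^2)$. By (6) and Cauchy–Schwarz, its squared mean is at most of that order.

The second block has squared norm $N\|\mathbf w_\perp\|^2$. Its conditional mean has squared norm $O(1/(N+L))$. Its total variance is $\asymp\|\mathbf Z\mathbf R^{-1}\|_F^2\asymp NL/(N+L)^2$, because the rank $D$ correction has squared Frobenius norm $O(1/(N+L))$. This proves (5). ∎

From here on, condition on $(m,E)$. They are treated as deterministic, with $k\le N^3$ and $\|E\|\le N^{-\varepsilon/3}$. The reversal $P^*$ also has the form (4), so estimates for $P$ apply to it. A net on the circle and Bernstein's inequality give
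$$\|U+E\|_\infty\le\sqrt N\log N\quad\text{w.h.p.} \tag{7}$$

**Lemma 2.** *Let $M_1=(1-z)M$. There is a constant $q\ge1$ such that, in the unit disc,*
$$(y/Y)^q\lesssim|M_1|\lesssim1,\qquad|M'|\lesssim|M|/y.$$

*Proof.* The coefficients $a_j$ of $M$ are a combination of the sequences $\bar\zeta_i^{\,j}$, with weights that are bounded by (F1). Also $|a_n|=|a_0|$. Write
$$M_1=a_0-a_nz^N+\sum_{i=0}^Dd_i\sum_{j=1}^n(\bar\zeta_iz)^j.$$
Since $M_1$ vanishes at every $\zeta_i$, (F1) gives $|d_i|\lesssim|a_0|/N$. Thus $|a_j|\lesssim|a_0|$ for all $j$, and $M(1)=N$ forces $|a_0|\asymp1$. It follows that $|M_1|\lesssim1$ and $|M_1-a_0|\lesssim1/(Ny)$. With Cauchy's estimate, this proves the lemma for $y\ge A/N$, where $A$ is a large constant.

The zeros $\xi_j$ of $M$ lie on the circle, as in [3]. Indeed, suppose $M=(z-\xi)T$ with $|\xi|\ne1$. Then $(z-1)T\in\mathcal U$, so $I+\xi\bar I=0$ for $I=\int(1-z)|T|^2d\theta\ne0$. This is a contradiction.

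For $y<A/N$, let $z'$ be the point on the same ray at depth $A/N$. Then
$$\sum_j\frac{1-|z'|^2}{|z'-\xi_j|^2}=n-2\operatorname{Re}\frac{z'M'(z')}{M(z')}\lesssim N,\qquad|z-\xi_j|\gtrsim Ny\,|z'-\xi_j|.$$
So $M'/M=\sum_j(z-\xi_j)^{-1}$ changes by $O(1/y)$ between $z'$ and $z$. Integrating $|M_1'/M_1|\lesssim1/y$ along the ray gives the lower bound. ∎

### 3.2 Zeros of the Sample Polynomial

Let $\mathcal D_i$ be the part of the closed unit disc within $1/(\Lambda N)$ of $\zeta_i$.

**Lemma 3.** *In the unit disc outside the sets $\mathcal D_i$, the expected density of zeros of $P$ is at most*
$$Cy^{-2}e^{-c\kappa(z)},\qquad\kappa(z)=\frac{m^2Y(y/Y)^{2q}}{|1-z|^2}. \tag{8}$$
*For $y\ge1/N$, the value $P(z)$ has a uniformly bounded density. For any given $y_*\in[1/N,1/2]$, w.h.p.,*
$$\sup_\theta\sum_{|z_j|<1}\frac{y_*y_j}{y_*^2+|z_j-e^{\mathrm i\theta}|^2}\lesssim\log N. \tag{9}$$

*Proof.* The number of zeros in an open set is at most $\liminf_{x\to0}(\pi x^2)^{-1}\int1_{\{|P|<x\}}|P'|^2dA$. The integrand depends on a two-dimensional projection of $U$. That projection has density proportional to $(1-|u|^2/N')_+^{N'-3}$, which is at most $e^3$ times the Gaussian density. By Fatou's lemma, $U$ may be replaced by a standard Gaussian element of $\mathcal U$.

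Let $v$ and $v_1$ be the variances of $U(z)$ and $U'(z)$. Then $v\lesssim Y^{-1}$ and $v_1\lesssim Y^{-3}$. To bound $v=\max_{T\in\mathcal U}|T(z)|^2/\|T\|^2$ from below, take
$$T(u)=\sum_{j\le n/2}(\bar zu)^j\prod_{i=0}^D\big(1-(\bar\zeta_iu)^{n_i}\big).$$
The integers $n_i\le n/(2D+2)$ can be chosen so that $|1-(\bar\zeta_iz)^{n_i}|\gtrsim\min(1,N|z-\zeta_i|)$. By separation, at most one factor is small, so
$$v\gtrsim\gamma^2/Y,\qquad\gamma=\min\big(1,N\min_i|z-\zeta_i|\big). \tag{10}$$
Outside the sets $\mathcal D_i$, $\gamma\ge\max(y/Y,1/\Lambda)$. Hence $|E|^2\lesssim v$ and $v_1+|E'|^2\lesssim v/y^2$ there.

With $\mu=mM+E$, the Kac–Rice density is at most
$$\frac{e^{-|\mu|^2/v}}{\pi v}\Big(v_1+2|\mu'|^2+2|\mu|^2\frac{v_1}v\Big).$$
Lemma 2 gives $|\mu'|\lesssim(|\mu|+|E|)/y+|E'|$, so this is $O(y^{-2}e^{-|\mu|^2/2v})$. The lower bound in Lemma 2 then gives (8). The bound on the density of $P(z)$ follows from (10).

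Finally, Blaschke factorization gives
$$\sum_{|z_j|<1}\frac{(1-|z|^2)(1-|z_j|^2)}{|1-\bar z_jz|^2}\le\log\frac{\|P\|_\infty^2}{|P(z)|^2}.$$
Here $\|P\|_\infty\lesssim N^2$. Also, w.h.p., $|P|\ge1/N$ at $N$ equally spaced points of depth $y_*$. This proves (9). ∎

Write $X_F(\psi)$ for the sum of a weight $\psi$ over the zeros of $F$ in the disc. If $\psi$ is smooth with compact support in a set $O$, then $X_F(\psi)=(2\pi)^{-1}\int\Delta\psi\,\log|F|\,dA$. Therefore
$$|X_F(\psi)-X_{\tilde F}(\psi)|\le\sup|\Delta\psi|\;\sup_O|F-\tilde F|\int_O\big(|F|^{-1}+|\tilde F|^{-1}\big)dA. \tag{11}$$
In every use of (11) below, $\sup|\Delta\psi|\le N^C$ and the function values have bounded densities, so the integral has bounded mean. A negligible change in $F$ thus changes all these sums negligibly and simultaneously, outside an event of negligible probability.

**Lemma 4.** *(a) There is a coupling with independent Gaussian series $f^\pm$ such that, w.h.p., $P-mM-f^+$ and $P^*-mM-f^-$ are negligible on $\{y\ge\Lambda/N\}$.*

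*(b) Put $R_\theta=\min(|\theta|,\theta^2/m^2)/\Lambda$. Let $O$ be the part of the disc where $|z-e^{\mathrm i\theta}|\le2R_\theta$ for some given $\theta\ne0$, or the part where $|1-z|\ge m^2\Lambda$. There is a deterministic analytic $u$ such that $mM-u$ is negligible on $O$ and the laws of $f+u$ and $f$ are $o(1)$ apart in total variation. For any functional $0\le\mathcal F\le1$,*
$$\mathbb E\,\mathcal F(f+u)\lesssim(\mathbb E\,\mathcal F(f))^{1-1/\log N}.$$
*These bounds are uniform in $\theta$.*

*Proof.* (a) Let $J=\lceil N/\sqrt\Lambda\rceil$, and consider the first $J$ and last $J$ coefficients of $U+E$. By (F3), $U$ may be replaced by a Gaussian element of $\mathcal U$ at a cost $o(1)$ in total variation. By (F1), the covariance of these coefficients then differs from the identity by $O(J/N)$ in trace norm. Their mean has norm $o(1)$. They can therefore be coupled to agree w.h.p. with independent standard Gaussians. The remaining terms are $O(N^Ce^{-\sqrt\Lambda})$ on $\{y\ge\Lambda/N\}$.

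(b) Take $\zeta=e^{\mathrm i\theta}$ in the first case and $\zeta=-1$ in the second. Put $\lambda=100/(m^2\Lambda)$, $p=\lceil\log^2N\rceil$, and
$$S(z)=\frac{1+z}{1-z}-\frac{1+\zeta}{1-\zeta},\qquad u=mM\Big[1-\Big(\frac S{S+2\lambda}\Big)^p\Big].$$
In the disc $\operatorname{Re}S\ge0$. On $O$ we have $|S|=2|z-\zeta|/(|1-z||1-\zeta|)\le\lambda$, so $|mM-u|\le m|M|2^{-p}$ there.

On the circle $S$ is imaginary, and $|M|^2d\varphi\lesssim|dS|$ by Lemma 2. Hence
$$\|u\|^2\lesssim m^2\int_{\mathbb R}\min(1,p\lambda/|x|)^2dx\lesssim m^2p\lambda\lesssim(\log N)^{-8}.$$
The likelihood ratio of $f+u$ to $f$ has $L^t$ norm $e^{(t-1)\|u\|^2}$. Taking $t=2$ gives the total variation bound. Hölder's inequality with $t=\log N$ gives the other. ∎

### 3.3 Rectifying the Gaussian Series

Fix $\theta$, let $d=|z-e^{\mathrm i\theta}|$, and use the coordinates
$$\frac{e^{\mathrm i\theta}-z}{e^{\mathrm i\theta}+z}=e^{t+\mathrm i\alpha},\qquad|\alpha|<\frac\pi2,\qquad d\nu=\frac{dt\,d\alpha}{4\pi\cos^2\alpha}.$$
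For $d\le1$ we have $e^t\asymp d$ and $y\asymp d\cos\alpha$. Put $\bar h=-\log\sin^2\alpha$. Direct calculation gives
$$\frac{e^{\bar h}-1}{e^{h_\theta}-1}=\frac{(1+|z|)^2}{4|z|\cos^2((\varphi-\theta)/2)}.$$
Thus $h_\theta\le\bar h$ everywhere, and $\bar h\le(1+Cd^2)h_\theta$ for $d\le1/2$.

Call $\{d_0\le d\le2d_0\}$ a *shell*. The function $\bar h/\cos^2\alpha$ is integrable, and it is bounded near $\alpha=\pm\pi/2$. Also $h_\theta\lesssim y^2$ when $d\ge1$ and $y\le1/2$. It follows that
$$\int_{\text{shell}}h_\theta1_{\{y\le r\}}\,d\nu\lesssim\min(1,r/d_0). \tag{12}$$
The same bound holds with the indicator replaced by $e^{-c(y/r)^p}$ for fixed $p\ge1$.

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Let $h^N_\theta\le h_\theta$ be obtained by adding $N^{-6}$ to the denominator in $h_\theta$. This changes the $\nu$-integral over $\{y\ge1/N\}$ by $o(1)$. For $1/N\le r\le R\le1/4$, define
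$$\psi_\theta^{r,R}=h_\theta^N\,\chi(y/r)\,\big(1-\chi(d/R)\big).$$

**Lemma 5.** *Let $X=X_f$, $a=1-1/\sqrt2$ and $\ell=\log(R/r)$. Let $\psi_1,\psi_2\ge0$ be $\nu$-integrable, with $\psi_1\le\bar h$.*

*(a) $\mathbb E[X(\psi_2)e^{-X(\psi_1)}]\le2\int\psi_2\,d\nu\cdot\mathbb Ee^{-X(\psi_1)}$. Hence, by Jensen's inequality,*
$$\mathbb Ee^{-X(\psi_1+\psi_2)}\ge e^{-2\int\psi_2d\nu}\,\mathbb Ee^{-X(\psi_1)}.$$

*(b) If $\psi_1\psi_2=0$, then $\mathbb Ee^{-X(\psi_1+\psi_2)}\le\mathbb Ee^{-X(\psi_1)}\,\mathbb Ee^{-X(\psi_2)}$.*

*(c) $\mathbb E\exp(-X(\psi_\theta^{r,R}))\asymp(r/R)^a$.*

*(d) $(X(\psi_\theta^{r,R})-\ell/2)/\sqrt\ell\Rightarrow\mathcal N(0,1)$ as $\ell\to\infty$.*

*Proof.* The Fourier transform in $t$ diagonalizes $T_\omega$ when $\omega$ depends only on $\alpha$ [14]. The multiplier is
$$\hat\omega(\lambda)=\int\omega(\alpha)e^{-2\lambda\alpha}d\alpha\Big/\int e^{-2\lambda\alpha}d\alpha.$$
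For $\omega=\cos2j\alpha$ this equals $(-1)^j\lambda^2/(\lambda^2+j^2)$. Since $\bar h=2\log2+2\sum_{j\ge1}j^{-1}\cos2j\alpha$,
$$\widehat{\cos^2\alpha}=\frac1{2(1+\lambda^2)},\qquad\hat{\bar h}=\sum_{j\ge1}\frac{2(-1)^{j-1}j}{\lambda^2+j^2}=\int_{\mathbb R}\frac{e^{\mathrm i\lambda t}\,dt}{1+e^{|t|}}.$$

Put $T_j=T_{1-e^{-\psi_j}}$. Since $1-e^{-\psi_1}\le\cos^2\alpha$, we have $0\le T_1\le1/2$. Differentiating the determinant in (F4) shows that the ratio of the two expectations in (a) is $\operatorname{tr}[(I-T_1)^{-1}T_{\psi_2e^{-\psi_1}}]$. This proves (a). Part (b) follows from $T_1+T_2\le I$ and
$$\det(I-T_1-T_2)=\det(I-T_1)\det\big(I-T_2^{1/2}(I-T_1)^{-1}T_2^{1/2}\big).$$

The next step is a Szegő–Kac trace formula, proved as in [15]. Let $\Pi$ be the indicator of $\log r\le t\le\log R$. For $(\omega,F(x))$ equal to $(\cos^2\alpha,\log(1-x))$ or $(\bar h,x^2)$,
$$\operatorname{tr}F(T_{\Pi\omega})=\frac\ell{2\pi}\int F(\hat\omega)\,d\lambda+O(1). \tag{13}$$
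To see this, let $\mathcal C=\sqrt\omega\,\mathcal K\sqrt\omega$, where $\mathcal K$ is the Bergman projection of the strip. Each Fourier fiber of $\mathcal C$ has rank one and eigenvalue $\hat\omega(\lambda)$. The main term in (13) is therefore $\operatorname{tr}\Pi F(\mathcal C)\Pi$, while the left side is $\operatorname{tr}F(\Pi\mathcal C\Pi)$.

Expand $F$ to second order about each eigenvalue of $\Pi\mathcal C\Pi$. This bounds the difference by a constant times $\|(1-\Pi)\mathcal C\Pi\|_2^2$. That norm is bounded, because $\omega/\cos^2\alpha$ is integrable and
$$|\mathcal K|=\frac1{2\pi(\cosh(t-t')+\cos(\alpha+\alpha'))}\lesssim\frac{e^{-|t-t'|}}{\cos\alpha\cos\alpha'}.$$

By (12) and the comparison of $h_\theta$ with $\bar h$, $\int|\psi_\theta^{r,R}-\Pi\bar h|\,d\nu=O(1)$. So it suffices to prove (c) and (d) for $\Pi\bar h$. For (c), this reduction uses (a) with $\psi_1$ the minimum of the two weights. Now (c) follows from (13), since
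$$\frac1{2\pi}\int\log\frac{\lambda^2+1/2}{\lambda^2+1}\,d\lambda=\frac1{\sqrt2}-1.$$

For (d), the substitution $x=\tan\alpha$ gives $\int\Pi\bar h\,d\nu=\ell/2$ and $\int\Pi\bar h^2d\nu=2\ell\log2$. Higher powers have integral $O(\ell)$. By (13) and Plancherel's theorem, $\operatorname{tr}T_{\Pi\bar h}^2=(2\log2-1)\ell+O(1)$.

Take $\omega=1-\exp(\mathrm ix\Pi\bar h/\sqrt\ell)$ in (F4). Then $\|T_\omega\|_3^3=O(\ell^{-1/2})$, so
$$\log\det(I-T_\omega)=-\operatorname{tr}T_\omega-\tfrac12\operatorname{tr}T_\omega^2+o(1)=\frac{\mathrm ix\sqrt\ell}2-\frac{x^2}2+o(1).\qquad∎$$

### 3.4 Notch Depth vs Snapshots

**Lemma 6.** *Fix $\eta>0$, assume $k\ge N^\eta$, and put $m_1=\min(1,m^2)$.*

*(a) $H(0)=O_P(1+\log(1/m_1))$. The zeros with $|\varphi|\le m_1N^{-0.2}$ contribute $o_P(1)$ to it.*

*(b) If $m^2\le N^{-\eta}$, then $(H(0)-\ell)/\sqrt{2\ell}\Rightarrow\mathcal N(0,1)$ with $\ell=\log(1/m^2)$.*

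*(c) If $m\gtrsim1$, $E(\zeta_i)\ne0$ and $N\theta_i^2/m^2\ge N^\eta$, then the same limit holds for $H(\theta_i)$ with $\ell=\log(N\theta_i^2/m^2)$.*

*Proof.* A zero in $\mathcal D_j$ contributes $O((Ny)^2)=O(Ny/\Lambda)$ to $H(\theta_i)$ when $j\ne i$. By (9) with $y_*=1/N$, these zeros contribute $o_P(1)$ in total. They are ignored below.

(a) On $\mathcal D_0$, Bernstein's inequality gives $m|M|\ge\sqrt{kN}/2$. By (7), $\mathcal D_0$ contains no zero w.h.p. Apply (8) and (12) to the $O(\log N)$ remaining shells about $z=1$.

Where $y\le1/N$, we have $\kappa\gtrsim k(Ny)^{2q}/(Nd)^2$. The expected contribution of this part of a shell is $O(k^{-1/4})$ if $Nd\ge k^{1/4}$, and $O(\Lambda k^{-1/(4q)})$ otherwise. The total is $o(1)$.

Where $y\ge1/N$, we have $\kappa\gtrsim m^2y/d^2$, so a shell contributes $O(\min(1,d/m^2))$. Summing over shells proves the first claim.

For the second claim, the shells with $d\le m_1N^{-0.1}$ contribute $o(1)$. In each other shell the stated sector has $|\alpha|\lesssim N^{-0.1}$, and contributes $O(N^{-0.1}\log N)$.

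(b) Take $\psi=\psi_0^{m^2\Lambda,\,1/4}$. The same shell estimates give
$$H(0)=X_P(\psi)+X_{P^*}(\psi)+O_P(\log\Lambda).$$
By Lemma 4 and (11), $P$ and $P^*$ may be replaced here by independent Gaussian series. Lemma 5(d) applies, and the error is harmless because $\log\Lambda=o(\sqrt{\log N})$.

(c) On $\mathcal D_i$, Bernstein's inequality for $M_1$ gives $m|M'|\lesssim mN/|\theta_i|=o(N^{3/2})$. With (7) and the bound on $\|E\|$, this gives $P'=U'(\zeta_i)+o_P(N^{3/2})$ uniformly there. The variable $U'(\zeta_i)$ is circularly symmetric. Letting $z\to\zeta_i$ in (10) shows that its modulus is $\asymp_PN^{3/2}$.

So w.h.p. the convex set $\mathcal D_i$ contains at most one zero. If there is one, it satisfies
$$z-\zeta_i=-(1+o_P(1))\,E(\zeta_i)/U'(\zeta_i).$$
The ratio on the right has uniform phase, so this zero contributes at most $-\log\sin^2\alpha=O_P(1)$.

Now take $\psi=\psi_{\theta_i}^{\Lambda/N,\,R_{\theta_i}}$, and note that $R_{\theta_i}\asymp\theta_i^2/(m^2\Lambda)$. By (8) and (12), the other zeros with $y\le2\Lambda/N$ contribute $O(\log\Lambda)$ in expectation. For deeper zeros $\kappa\gtrsim m^2y/(\theta_i^2+d^2)$, so a shell contributes
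$$O\big(\min\{1,\ \theta_i^2/(m^2d)+d/m^2\}\big).$$
The shells with $d\ge R_{\theta_i}$ therefore sum to $O(\log\Lambda)$. Hence $H(\theta_i)=X_P(\psi)+X_{P^*}(\psi)+O_P(\log\Lambda)$, and the proof ends as in (b). ∎

*Proof of the notch depth claims in Theorem 1.* Lemma 1 gives the order of $\mathrm{ND}_i$. It also gives $1/m=O_P(1)$, $N\theta_i^2/m^2\asymp_PG_i$, and $E(\zeta_i)\ne0$ w.h.p. Lemma 6(a) then gives $H(0)=O_P(1)$. The remaining claims follow from (2), $H\ge0$ and Lemma 6(c). ∎

Like the model in [1], this result is piecewise linear on a log-log scale. Up to a factor $N^{o_P(1)}$,
$$\mathrm{ND}_i^{\rm UC}\approx\begin{cases}1/(NL^2\theta_i^2\sigma_i^2),&\theta_i^{-2}\ll L\le N,\\[2pt]1/(N^3\theta_i^2\sigma_i^2),&N\le L\ll N^2\theta_i^2,\end{cases}$$
where $\ll$ means smaller by a fixed power of $N$. The notch deepens by 20 dB per decade until $L=N$. It then stays level until it meets the unrectified curve.

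### 3.5 SINR vs Snapshots

The SINR depends on the total sidelobe energy. That energy is carried by rare bearings at which $H$ is unusually small, so it is governed by the exponent in Lemma 5(c).

**Lemma 7.** *(a) W.h.p., $\int|U+E|^2e^{-H}d\theta\le\Lambda^3\big(N^{\sqrt2-1}+\sqrt k\big)$.*

*(b) If $m^2\le N^{-\eta}$ for a fixed $\eta>0$, then $\int|P|^2e^{-H}d\theta\ge N^{\sqrt2-1}e^{-O_P(\log\Lambda)}$.*

*Proof.* (a) Put $r=\Lambda/N$ and $\psi_\theta=\psi_\theta^{r,R_\theta}$, with $\psi_\theta=0$ if $R_\theta<r$. By Lemma 4(a) and (11), w.h.p., for all $\theta$,
$$H(\theta)\ge X_{f^++mM}(\psi_\theta)+X_{f^-+mM}(\psi_\theta)-1.$$
The two sums are independent. By Lemma 4(b), (11) and Lemma 5(c), the exponential of minus their total has mean $O(\min\{1,(r/R_\theta)^{2a}\})$. Since $2a<1<4a<2$, the integral of this bound over $\theta$ is $O(\Lambda^2(N^{-2a}+m/\sqrt N))$. Markov's inequality and (7) finish the proof, because $1-2a=\sqrt2-1$.

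(b) Put $y_0=\Lambda/N$, $y_*=\Lambda^2/N$, $r=\Lambda^3/N$ and $R=1/\Lambda$. Let $I$ be the arc $|\theta|\ge\pi/2$. Put $\beta=1-y_*$ and $z_\theta=\beta e^{\mathrm i\theta}$.

*Step 1: removing the shallow zeros.* By Parseval's identity, $\int|Q(e^{\mathrm i\theta})|^2d\theta\ge\int_I|Q(z_\theta)|^2d\theta$. For a zero $\xi=|\xi|e^{\mathrm i\varphi}$, the arithmetic–geometric mean inequality gives
$$|z_\theta-\xi|\,|1-\bar\xi z_\theta|\le|\xi|\,|z_\theta-e^{\mathrm i\varphi}|^2+\tfrac12(1+\beta^2)(1-|\xi|)^2.$$
Multiplying over all zeros,
$$|p_0p_n||Q(z_\theta)|^2\ge|P(z_\theta)P^*(z_\theta)|\prod_\xi\Big(1+\frac{(1+\beta^2)(1-|\xi|)^2}{2|\xi||z_\theta-e^{\mathrm i\varphi}|^2}\Big)^{-1}.$$
Each bracket is unchanged by $\xi\mapsto1/\bar\xi$, so take $\xi$ in the disc. The logarithms of the brackets are bounded as follows, uniformly in $\theta\in I$.

- Zeros with $y\le2y_0$ give $O((y_0/y_*)\log N)=o(1)$ in total, by (9).
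- Zeros with $|1-\xi|\le1/2$ give $O(\sum y_j^2)=O_P(1)$, by (8).
- W.h.p. there is no zero with $|\xi|\le2/N$.
- Each remaining zero gives at most $h^N_\theta(\xi)+y_*^2$, and $Ny_*^2\to0$.

Let $\psi'_\theta=h_\theta^N\,\chi(y/y_0)\,\chi(N|z|)\,\chi(4|1-z|)$. By Lemma 4, w.h.p. $P$ and $P^*$ differ negligibly from independent Gaussian series $f^\pm$ on $\{y\ge y_0,\ |1-z|\ge1/4\}$. With $X=X_{f^+}+X_{f^-}$, (2) and (11) give
$$\int|P|^2e^{-H}d\theta\ge e^{-O_P(1)}\int_I|P(z_\theta)P^*(z_\theta)|\,e^{-X(\psi'_\theta)}d\theta. \tag{14}$$

*Step 2: a second moment.* This step follows the usual $L^2$ argument for multiplicative chaos. Put
$$\psi_\theta=\psi_\theta^{r,R},\qquad Z=\int_Ie^{-X(\psi_\theta)}d\theta,\qquad e_N=\mathbb Ee^{-X(\psi_\theta)}\asymp(r/R)^{2a}.$$
Let $x=|e^{\mathrm i\theta}-e^{\mathrm i\theta'}|$. If $x>4R$, Lemma 5(b) gives $\mathbb Ee^{-X(\psi_\theta+\psi_{\theta'})}\le e_N^2$. If $x\le4R$, then
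$$\mathbb Ee^{-X(\psi_\theta+\psi_{\theta'})}\lesssim e_N^2(R/x)^{2a}.$$
For $x\le8r$ this follows by dropping $\psi_{\theta'}$. Otherwise, reduce $\psi_{\theta'}$ to $\psi_{\theta'}^{r,x/8}$, and set $\psi_\theta$ to zero on the support of the reduced weight. By (12) this lowers $\int\psi_\theta\,d\nu$ by $O(1)$, so Lemma 5(a)–(c) give the bound.

Since $2a<1$, integration gives $\operatorname{Var}Z\lesssim Re_N^2$. Hence $Z=(\pi+o_P(1))e_N$.

*Step 3: the remaining factors.* Let $\mu$ be the probability measure $Z^{-1}e^{-X(\psi_\theta)}d\theta$ on $I$. The weight $\psi'_\theta-\psi_\theta$ is nonnegative, with $\nu$-integral $O(\log\Lambda)$. Lemma 5(a) and Step 2 give
$$\int X(\psi'_\theta-\psi_\theta)\,d\mu=O_P(\log\Lambda).$$

Truncating $f^\pm$ at degree $\lceil1/y_*\rceil$ changes $X(\psi_\theta)$ negligibly outside an event of negligible probability, by (11). The discarded tails at $z_\theta$ are Gaussian, are independent of the truncations, and have variance $\gtrsim1/y_*$. Therefore
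$$\mathbb E\Big[e^{-X(\psi_\theta)}1_{\{|f^\pm(z_\theta)|^2\le1/(\Lambda y_*)\}}\Big]\lesssim e_N/\Lambda.$$
So w.h.p. there is a set of $\mu$-measure at least $1/2$ on which $|P(z_\theta)P^*(z_\theta)|\gtrsim N/\Lambda^3$ and $X(\psi'_\theta-\psi_\theta)$ is at most four times its $\mu$-average. The right side of (14) is then at least $Ne_Ne^{-O_P(\log\Lambda)}$, as required. ∎

*Proof of Theorem 2 and of the SINR claim in Theorem 1.* Put $\mathcal M=m^2\|M\|^2e^{-H(0)}\asymp ke^{-H(0)}$. By (2) and Lemma 1,
$$\frac1{\rho^{\rm UC}}=\frac{1+o(1)}{\mathcal M}\Big[\int|P|^2e^{-H}\frac{d\theta}{2\pi}+\sum_{i\ge1}\sigma_i^2|P(\zeta_i)|^2e^{-H(\theta_i)}\Big]. \tag{15}$$
Since $|P(\zeta_i)|^2=Nk\,\mathrm{ND}_i$, the sum is $O_P(k/L)$ for DL and $O_P(1)$ for SMI.

If $|\theta|\le m_1N^{-0.4}$ and $|\varphi|>m_1N^{-0.2}$, then $h_\theta\ge(1-CN^{-0.2})h_0$. By Lemma 6(a), $H(\theta)\ge H(0)-o_P(1)$ uniformly over these $\theta$. Elsewhere use $H\ge0$ and $|M|^2\lesssim\theta^{-2}$. This gives
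$$\int|mM|^2e^{-H}\frac{d\theta}{2\pi}\le(1+o_P(1))\mathcal M+C\max(1,m^2)N^{0.4}.$$
With Lemma 7(a) and the triangle inequality,
$$\int|P|^2e^{-H}\frac{d\theta}{2\pi}\le\Big((1+o_P(1))\sqrt{\mathcal M}+C\sqrt{\mathcal S}\Big)^2,\qquad\mathcal S=\Lambda^3\big(N^{\sqrt2-1}+\sqrt k\big)+kN^{-0.6}. \tag{16}$$

For DL, $N/k=O_P(1)$ and $\mathcal M\asymp_Pk$. Hence $\mathcal S=o_P(\mathcal M)$ and $\rho^{\rm UC}\to1$. The same conclusion holds for SMI with $b\ge1$, where Lemma 6(a) gives $\mathcal M=N^{b+o_P(1)}$.

For SMI with $b<1$, Lemma 6(b) gives
$$\log\mathcal M=\log(K^2/N)-\sqrt{2\log(N/K)}\;\xi_N,\qquad\xi_N\Rightarrow\mathcal N(0,1).$$
If $b>1/\sqrt2$, then $2b-1$ exceeds each of $\sqrt2-1$, $b/2$ and $b-0.6$. Again $\rho^{\rm UC}\to1$.

If $b\le1/\sqrt2$, then $\mathcal S\lesssim\Lambda^3N^{\sqrt2-1}$ w.h.p. Now (15), (16), Lemma 7(b) and $\rho^{\rm UC}\le1$ give
$$\log\rho^{\rm UC}=\min\big\{0,\ \log(\mathcal M/N^{\sqrt2-1})\big\}+O_P(\log\Lambda).$$
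This proves the exponent formula. In the transition window,
$$\frac{\log(\mathcal M/N^{\sqrt2-1})}{\sqrt{\log N}}=2\tau-\sqrt{2-\sqrt2}\;\xi_N+o_P(1).$$
Where this is positive and bounded away from zero, (15) and (16) give $\rho^{\rm UC}\to1$. Where it is negative and bounded away from zero, $\rho^{\rm UC}\to0$. The Gaussian limit has no atom at zero, which gives the stated probability. ∎

## 4. Discussion

**Comparison with the unrectified beamformers.** For SMI, $\rho$ has the $\mathrm{Beta}(K,N-1)$ law [2], so $\rho=N^{b-1+o_P(1)}$ when $b<1$. For $1/\sqrt2<b<1$, rectification turns a normalized SINR that tends to zero into one that tends to one. Within $0<b<1$, it improves the exponent when $b>\sqrt2-1$ and worsens it when $b<\sqrt2-1$. For DL with $L\asymp N$, Lemma 1 gives $\|\mathbf w_\perp\|^2\asymp_P1/N$. This is an SINR loss of constant order, and rectification removes it.

**A consequence for random polynomials.** A Kac polynomial has $N$ independent $\mathcal{CN}(0,1)$ coefficients. Up to a scalar of modulus $1+o_P(1)$, it has the form (4) with $D=0$, $E=0$ and $k\asymp_P1$. Lemma 7 needs no lower bound on $k$, and $|p_0p_n|\asymp_P1$. Projecting the zeros therefore gives a monic polynomial with
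$$\|Q\|^2=N^{\sqrt2-1}(\log N)^{O_P(1)}.$$

**Protecting the main lobe.** The algorithm in [4] also moves projected zeros with $|\varphi|<2\pi/N$ to the nearer of $\pm2\pi/N$. If $N|\theta_i|\to\infty$ for every interferer, both theorems hold for this variant.

In that case $P(e^{u/N})/(mN)\to(e^u-1)/u$ locally uniformly in probability. By (8), the expected number of zeros in the sector at depth more than $A/N$ is $O(1/A)$. By Hurwitz's theorem, w.h.p. at most two zeros move, each by $o_P(1/N)$. Moving a zero from $\xi$ to $\xi'$ changes $Q$ by $(\xi-\xi')Q/(z-\xi)$, and $\|Q/(z-\xi)\|\le N\|Q\|$. So $\|Q\|$ and each $Q(\zeta_i)$ change by a factor $1+o_P(1)$.

**Limits of the results.** The SINR results cover every bearing allowed by (3). The Gaussian law for the notch gain needs $|\theta_i|$ to exceed $N^{-1/2}$ by a power of $N$. For closer interferers, Theorem 1 shows only that rectification costs at most a factor $O_P(1)$ in notch depth. The results describe distributions and typical values, not linear means. Their accuracy at moderate $N$ has not been tested, and no optimality is claimed against methods that estimate the bearings.

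## 5. Conclusion

This paper proves limit laws for the unit circle MVDR beamformer on long arrays with a fixed number of strong, resolved interferers in white noise. Under (3), rectifying the loaded beamformer removes its asymptotic SINR loss. At a fixed bearing and for $L\le N$, it also doubles the rate in dB at which the notch deepens. Without loading, the threshold for lossless operation is $N+N^{1/\sqrt2+o(1)}$ snapshots.
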